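# The Size of Linear Descriptions of Uncapacitated Single Allocation p-Hub Center Polyhedra for Fixed p

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facets of the uncapacitated single allocation p-hub center problem (USApHCP) have been studied by relating its radius formulation to the uncapacitated p-facility location problem (pUFL). We ask how much larger a complete description of the hub polyhedron must be than one of the pUFL polytope, and how much of the difference is caused by the radius variables. Arbitrary auxiliary variables are allowed.

For fixed $p\ge4$, a discount factor $\alpha\in(0,1]$ and worst-case metrics on $n$ nodes, we determine the exponent of $n$ in the smallest possible number of inequalities up to an additive error of at most two. It is $p$ for pUFL, $3p/2$ for the radius formulation, and $5p/4$ if the radii are projected out and the objective variable is kept. For the allocations that meet a prescribed cost bound, the exponent is exactly $p+\lfloor p/2\rfloor/2$. The lower bounds need no complexity assumption, and for $p\geq 8$ they hold in the Euclidean plane. In the rectilinear plane, the exponent $5p/4$ drops to at most $p+3$.

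**Keywords:** hub location, polyhedral analysis, extended formulations, uncapacitated facility location

## 1 Introduction

Polyhedral research on hub location has mainly produced classes of facets. Such results leave open how far the known inequalities are from a complete description. We study this question for the *uncapacitated single allocation p-hub center problem* (USApHCP). Here $p$ of $n$ nodes become *hubs*, each remaining node (a *spoke*) is allocated to one hub, and the cost of the most expensive route between two nodes is minimized.

The problem goes back to Campbell 1994. Formulations and NP-hardness proofs are due to Kara and Tansel 2000 and Ernst et al. 2009. Campbell, Lowe, and Zhang 2007 treat the case of given hubs, and Hamacher and Meyer 2006 analyze a related hub cover polyhedron.

Let $d$ be a metric on $V=\{1,\dots,n\}$, let $\alpha\in[0,1]$ be the discount on travel between hubs, and let $M\ge\max_{k,m}(\max_jd_{jk}+\max_jd_{jm}+\alpha d_{km})$. We use the *radius formulation* of Ernst et al. 2009 in the version of Jütte, Gavriliouk, and Hamacher 2007. It minimizes $z$ subject to

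$$
\begin{aligned}
z&\ge r_k+r_m+\alpha d_{km}&&\forall\,k,m\in V&&(1)\\
d_{ik}X_{ik}&\le r_k\le MX_{kk}&&\forall\,i,k\in V&&(2)\\
\textstyle\sum_kX_{ik}&=1&&\forall\,i\in V&&(3)\\
X_{ik}&\le X_{kk}&&\forall\,i,k\in V&&(4)\\
\textstyle\sum_kX_{kk}&=p&&&&(5)\\
X_{ik}&\in\{0,1\}&&\forall\,i,k\in V.&&(6)
\end{aligned}
$$

The variable $X_{ik}$ indicates that $i$ is allocated to $k$, and $r_k$ is the *radius* of $k$. Constraints (3)–(6) alone define the *uncapacitated p-facility location problem* (pUFL).

Jütte, Gavriliouk, and Hamacher 2007 transfer facets from pUFL to USApHCP and add facets that contain one radius. In view of NP-hardness, they do not seek a complete description. For fixed $p$, however, both convex hulls have descriptions of polynomial size in additional variables. Enumerating hub sets gives size $O(n^{p+1})$ for pUFL, and enumerating radii as well gives $O(n^{2p+1})$ for USApHCP. Is this doubling of the exponent necessary? Is any necessary increase a feature of the problem, or only of its radius formulation?

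We show that, for $\alpha>0$ and up to additive constants, the worst-case exponent rises from $p$ to $5p/4$ when $z$ is added, and to $3p/2$ when the radii are added too. We know of no earlier bounds of this kind for hub center polyhedra.

Our methods have several sources. Lower bounds for extended formulations originate with Yannakakis 1991, and the use of the matrix $(|S\cap x|-1)^2$ for this purpose with Fiorini et al. 2015. Gajarský, Hliněný, and Tiwary 2018 study solutions of fixed cardinality and show that the exponent for independent sets is unbounded. To identify a leading coefficient we use sunflowers, as Razborov 1985 and Alon and Boppana 1987 did for monotone circuits. The upper bounds combine the tight span of a metric (Dress 1984) with the recursion of Chan 2013 for the volume of a union of boxes.

Section 2 defines the polyhedra and states the main theorem. Sections 3 and 4 prove the upper and the lower bounds. Section 5 draws consequences for the known facets, for rectilinear distances and for solving USApHCP.

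## 2 Size of the polyhedra

Throughout, $p\ge4$ is fixed, $h:=\lfloor p/2\rfloor$, and $[N]:=\{1,\dots,N\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

**Definition 2.1** *Let $\mathcal X$ be the set of points $(X,r,z)$ satisfying (1)–(6).*

*i) The pUFL polytope $\mathcal U$ is the convex hull of the solutions of (3)–(6).*

*ii) For $\beta\in\mathbb R$, the cover polytope is $\mathcal C(\beta):=\operatorname{conv}\{X:(X,r,\beta)\in\mathcal X\text{ for some }r\}$.*

*iii) The radius-free polyhedron $\mathcal Z$ is the projection of $\operatorname{conv}(\mathcal X)$ onto $(X,z)$.*

*iv) The extension complexity $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a real linear system whose solution set has $P$ as an affine image. Equations are not counted.*

**Theorem 2.2 (Exponents)** *Let $p\ge4$ be fixed, and define $e_-$ and $e_+$ as follows.*

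| polyhedron | $e_-$ | $e_+$ |
|---|---|---|
| $\mathcal U$ | $p$ | $p+1$ |
| $\mathcal C(\beta)$ | $p+h/2$ | $p+h/2$ |
| $\mathcal Z$ | $p+h/2$ | $p+h/2+2$ |
| $\operatorname{conv}(\mathcal X)$ | $p+(p-1)/2$ | $p+(p-1)/2+2$ |

*(i) For every instance and every $\beta$, each polyhedron has extension complexity $O(n^{e_+})$, with an additional factor $\log n$ in the two middle rows if $p\in\{4,5\}$.*

*(ii) Let $\alpha\in(0,1]$. For each row and all large $n$ there is a metric on $n$ nodes (and, in the second row, a bound $\beta$) such that the extension complexity is $\Omega(n^{e_-}/\log^{3p}n)$ for every admissible $M$. If $p\ge8$, the nodes can be chosen as points of the Euclidean plane.*

**Remark 2.3** The exponents $e_-$ have the form $p+q/2$, where $q$ counts the radii that can vary independently. Each hub costs a factor $n$, but each independent radius costs only $\sqrt n$. If the radii are not part of the description, they can be enlarged until constraints (1) tie them together, and then at most half of them are independent. We do not close the gaps between $e_-$ and $e_+$ in the first, third and fourth rows.

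For a pUFL solution $X$ with hub set $H$, put $\rho_k:=\max_id_{ik}X_{ik}$ and

$$T(X):=\{(r,z)\in\mathbb R^H\times\mathbb R:\ \rho_k\le r_k\le M,\ \ r_k+r_m+\alpha d_{km}\le z\ \ \forall\,k,m\in H\}.$$

**Proposition 2.4** *We have $(X,r,z)\in\mathcal X$ if and only if $r$ vanishes outside $H$ and $(r|_H,z)\in T(X)$. The least feasible value of $z$ is $z(X):=\max_{k,m\in H}(\rho_k+\rho_m+\alpha d_{km})$, and $z(X)\le M$.*

**Proof:** Suppose (2) holds and a spoke $k$ is allocated to $k'$. Then $r_k=0$, and for every $m$

$$r_k+\alpha d_{km}\le d_{kk'}+\alpha d_{k'm}\le r_{k'}+\alpha d_{k'm}.$$

Applying this to both indices shows that (1) is needed only for pairs of hubs. The rest follows from the definitions. $\square$

Passing to a face or an affine image does not increase extension complexity, and adding a ray increases it by at most one. We need two further standard facts. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

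**Lemma 2.5** *(i) (Balas 1998) Polytopes $P_1,\dots,P_s$ satisfy $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$.*

*(ii) (Yannakakis 1991) Take finitely many affine functions that are nonnegative on a polyhedron $P$, and finitely many points of $P$. The matrix of the values of these functions at these points has nonnegative rank at most $\operatorname{xc}(P)+1$.*

## 3 Upper bounds

In this section we prove theorem 2.2(i). We first show that the relevant radius vectors lie on few grids of low dimension. Then we describe the solutions that belong to one grid.

Fix a hub set $H$. The *tight graph* of $(r,z)\in T(X)$ has node set $H$ and an edge $km$ whenever $r_k+r_m+\alpha d_{km}=z$. Loops are allowed. A loop counts as an odd cycle, and a node with a loop is not isolated.

Let $G$ be a graph on $H$ for which the system $\gamma_k+\gamma_m=-\alpha d_{km}$ $(km\in G)$ is solvable. Every tight graph has this property. Fix one solution $\gamma$ for each such $G$. Let $C_1,\dots,C_q$ be the bipartite components of $G$, including isolated nodes, and mark the two sides of each by signs $s_k=\pm1$. For given $z$, the solutions of $r_k+r_m+\alpha d_{km}=z$ $(km\in G)$ are exactly

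$$r_k=\begin{cases}z/2+\gamma_k+s_kt_a&\text{if }k\in C_a,\\ z/2+\gamma_k&\text{if }k\notin C_1\cup\dots\cup C_q,\end{cases}\qquad t\in\mathbb R^q.\tag{7}$$

Put $L_H:=\{d_{ik}:i\in V,\,k\in H\}\cup\{M\}$. Let $D_a$ be the set of values of $t_a$ for which $r_k\in L_H$ for some $k\in C_a$. Then $|D_a|=O(n)$.

**Definition 3.1** *The frame $(H,z,G)$ is the set of points of $\mathcal X$ with hub set $H$, last coordinate $z$, and radii (7) for some $t\in D_1\times\dots\times D_q$. Its order is $q$.*

**Proposition 3.2** *(i) There is a set $Z_H$ of $O(n^2)$ numbers with the following property. For each $X$ with hub set $H$, every vertex of $T(X)$ yields a point of a frame $(H,z,G)$ with $z\in Z_H$ and order at most $p-1$.*

*(ii) If $X$ has hub set $H$ and $z(X)\le\beta\le M$, then some point $(X,r,\beta)$ lies in a frame $(H,\beta,G)$, where $G$ is the tight graph of this point and has no isolated node. In particular, the order is at most $h$.*

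**Remark 3.3** For fixed $z$, the substitution $f_k=z/2-r_k$ turns (1) into $f_k+f_m\ge\alpha d_{km}$. The minimal solutions of this system form the tight span of $(H,\alpha d)$. The bound $h$ in (ii) is the familiar bound on its dimension (see Dress 1984).

**Proof:** Call a hub $k$ *pinned* if $r_k\in\{\rho_k,M\}$, so that $r_k\in L_H$. Consider a vertex of $T(X)$, or of a section of $T(X)$ with fixed $z$, and let $G$ be its tight graph. Each $C_a$ contains a pinned hub, since otherwise $t_a$ could be moved in both directions. Hence the point lies in the frame $(H,z,G)$.

*ad (i):* Suppose that all pinned hubs lie in bipartite components, and that those in $C_a$ have a common sign $s(a)$. Changing $z$ by $2\delta$ and each $t_a$ by $-s(a)\delta$ then keeps all tight constraints tight, for either sign of $\delta$. This is impossible at a vertex of $T(X)$. Two cases remain:

- A pinned hub $k$ lies in a non-bipartite component. Then $z=2(r_k-\gamma_k)$.
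- Two pinned hubs $k,m$ lie on opposite sides of some $C_a$. Then $z=r_k+r_m-\gamma_k-\gamma_m$.

There are $O(1)$ graphs $G$, so only $O(n^2)$ values of $z$ arise. In both cases $G$ has an edge, and hence $q\le p-1$.

*ad (ii):* Take a vertex of the section $z=\beta$ that maximizes $\sum_kr_k$. Since $r_k\le\beta/2<M$, the radius of an isolated node could be increased. So there is no isolated node, and each $C_a$ has at least two nodes. $\square$

Let $D=D_1\times\dots\times D_q$ be a product of finite ordered sets. A *box* is a product of intervals of these sets. For a family $\mathcal B$ of boxes, let $\Pi(D,\mathcal B)$ be the convex hull of the vectors

$$\Big(\big(\mathbf 1[t_a=u]\big)_{a\in[q],\,u\in D_a},\ \big(\mathbf 1[t\in B]\big)_{B\in\mathcal B}\Big),\qquad t\in D.$$

We call the coordinates of the first kind *marginals*. The next proof turns the algorithm of Chan 2013 into an extended formulation. The weights and the cutting rule are his.

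**Lemma 3.4** *Let $2\le q\le p$ and $|\mathcal B|+\sum_a|D_a|=O(n)$. Then $\operatorname{xc}(\Pi(D,\mathcal B))$ is $O(n^{q/2})$ for $q\ge3$ and $O(n\log n)$ for $q=2$.*

**Proof:** Empty boxes can be ignored. A *side* of a box is a gap between two consecutive elements of some $D_a$ at which the $a$-th interval of the box begins or ends. A *corner* is a pair of sides of one box in coordinates $a<b$, and it has weight $2^{(a+b)/q}$. Let $W$ be the total weight of the corners of all boxes. Initially $W=O(n)$.

*Reduction:* A box without corners restricts at most one coordinate, so its variable is a sum of marginals. Delete these boxes. At most $W$ boxes remain. Next, merge consecutive elements of $D_a$ that are not separated by a side of a remaining box. We call the result *reduced*. It has the same corners and satisfies $|D_a|\le2W+1$ for all $a$.

To recover the original polytope, write each merged marginal as a sum of nonnegative original marginals. This is exact, because a random point of the merged grid can be refined in each coordinate independently, with any prescribed conditional probabilities. Reduction therefore costs one inequality per original marginal.

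*Cutting:* Let $f(W)$ be the largest extension complexity of a reduced instance of weight at most $W$. For $W<1$ the grid is a single point, and $f(W)=0$.

Otherwise, consider the corners that involve coordinate 1, and cut $D_1$ at a weighted median of their sides in this coordinate. If there are no such corners, do not cut. After the boxes are restricted to either part, at most half the weight of these corners survives, and no new corner appears.

Now rename the coordinates $1,2,\dots,q$ as $q,1,\dots,q-1$. This multiplies the weight of a corner involving the old coordinate 1 by $2\cdot2^{-2/q}$, and all other weights by $2^{-2/q}$. Each part thus has weight at most $2^{-2/q}W$. The polytope is the convex hull of the polytopes of the parts. Reducing the parts and applying lemma 2.5(i) gives

$$f(W)\le2f(2^{-2/q}W)+O(W).$$

Hence $f(W)=O\big(W\sum_{0\le i\le(q/2)\log_2W}2^{i(1-2/q)}\big)$, which yields both claims. $\square$

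**Proposition 3.5** *Let $2\le q\le p$. The convex hull of a frame of order at most $q$ has extension complexity $O(n^{q/2})$ for $q\ge3$ and $O(n\log n)$ for $q=2$.*

**Proof:** After adding one-element factors, the grid has exactly $q$ coordinates. By (7), each radius is constant or a monotone function of one coordinate, and takes $O(n)$ values $\varrho$. The following $O(n)$ sets are therefore boxes.

- $B_{k\varrho}:=\{t:r_k=\varrho\}$ for $k\in H$. It is *forbidden* if $\varrho\notin[0,M]$.
- $\{t:r_k=\varrho,\ r_m>z-\alpha d_{km}-\varrho\}$ for $k,m\in H$. It is always forbidden.
- $B_{iJ}:=\{t:\{k\in H:r_k\ge d_{ik}\}=J\}$ for $i\notin H$ and $J\subseteq H$. It is forbidden if $J=\emptyset$.

Let $y$ range over the face of $\Pi(D,\mathcal B)$ on which the variables of the forbidden boxes vanish. Introduce $O(n)$ variables $w_{iJk}\ge0$ for $k\in J$, and require

$$r_k=\sum_\varrho\varrho\,y(B_{k\varrho}),\qquad\sum_{k\in J}w_{iJk}=y(B_{iJ}),\qquad X_{ik}=\sum_{J\ni k}w_{iJk}.$$

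All other coordinates of $(X,r,z)$ are constant on the frame, and we fix them. Every point of the frame extends to a solution of this system.

Conversely, in any solution $y$ is the expected vector of a random grid point $t$ that avoids all forbidden boxes. If $t\in B_{iJ}$, allocate $i$ to $k\in J$ with probability $w_{iJk}/y(B_{iJ})$. By proposition 2.4 this gives a random point of the frame. Its expectation is $(X,r,z)$. $\square$

**Proof of theorem 2.2(i):** There are $O(n^p)$ hub sets, and we apply lemma 2.5(i) in each case.

For fixed $H$, the pUFL solutions span a product of simplices with $O(n)$ facets. This gives the bound for $\mathcal U$.

For $\mathcal C(\beta)$ we may assume $\beta\le M$, since $z(X)\le M$. By proposition 3.2(ii), it is the projected convex hull of $O(n^p)$ frames of order at most $h$.

The polyhedron $\mathcal Z$ is the convex hull of the points $(X,z(X))$ plus the ray in direction $z$. For fixed $H$, the function $z(X)$ takes $O(n^2)$ values. So $O(n^{p+2})$ frames of order at most $h$ suffice.

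Each $T(X)$ is the convex hull of its vertices plus the same ray. By proposition 3.2(i), $O(n^{p+2})$ frames of order at most $p-1$ suffice for $\operatorname{conv}(\mathcal X)$.

Proposition 3.5 now gives the last three bounds. $\square$

## 4 Lower bounds

We prove theorem 2.2(ii) by finding, for each polyhedron, inequalities and points whose slacks form the matrix of the next lemma. Lee, Raghavendra, and Steurer 2015 (corollary 7.5) bound such "lopsided unique disjointness" matrices with an exponent equal to half the size of the small sets. We need the full exponent, and we need it for arbitrary families.

**Lemma 4.1** *Let $\mathcal F$ be a family of $\kappa$-element subsets of a finite set $U$, with $\kappa\ge2$ and $|\mathcal F|\ge2$. Put $\tau:=\lceil e\kappa\ln|\mathcal F|\rceil$. There is $\eta_0>0$ such that, for $0\le\eta\le\eta_0$, the matrix*

$$\big((|S\cap x|-1)^2+\eta\big)_{S\subseteq U,\ x\in\mathcal F}$$

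*has nonnegative rank at least $|\mathcal F|/(1+\kappa!\,\tau^\kappa)$.*

**Proof:** The matrices of a given format with nonnegative rank at most $s$ form a closed set. Indeed, if the left factor of each rank-one term is scaled to have sum one, the right factors are bounded by the column sums. So it suffices to treat $\eta=0$.

The supports of the rank-one terms are rectangles $\mathcal S\times\mathcal G$. They contain no pair with $|S\cap x|=1$, and they cover all pairs with $S\cap x=\emptyset$. Let $S$ contain each element of $U$ independently with probability $1/\kappa$, and give a rectangle the weight

$$\sum_{x\in\mathcal G}\Pr[S\in\mathcal S\mid S\cap x=\emptyset].$$

The weights add up to at least $|\mathcal F|$. We show that each is at most $1+\kappa!\,\tau^\kappa$.

A *sunflower* is a family of distinct sets whose pairwise intersections all coincide. Suppose that $x$ belongs to a sunflower $x,x_1,\dots,x_\tau$ in $\mathcal G$. The sets $x_i\setminus x$ are nonempty and pairwise disjoint. Given $S\cap x=\emptyset$, the events $|S\cap x_i|=1$ are thus independent, and each has probability at least $\frac1\kappa(1-\frac1\kappa)^{\kappa-1}\ge\frac1{e\kappa}$. None of them occurs if $S\in\mathcal S$. So $x$ contributes at most $e^{-\tau/(e\kappa)}\le1/|\mathcal F|$, and all such $x$ together contribute at most 1.

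The other members of $\mathcal G$ contain no sunflower of $\tau+1$ sets. By the sunflower lemma of Erdős and Rado 1960, a family of $\kappa$-sets with this property has at most $\kappa!\,\tau^\kappa$ members. Each of them contributes at most 1. $\square$

We now construct the instances. Each hub encodes three numbers of size about $\sqrt n$, two by its identity and one by its radius, and other nodes check pairs of these numbers. A similar encoding underlies the reduction from cliques to unions of boxes in Chan 2010.

Let $N:=\lfloor\sqrt{n/6}/p\rfloor\ge2$ and $U:=[p]\times[3]\times[N]$. A *configuration* is an array $x=(x_{jl})\in[N]^{p\times3}$. We identify it with the $3p$-element set $\{(j,l,x_{jl})\}\subseteq U$, and put $\sigma(x):=\sum_jx_{j3}$. For $\lambda=(j,l,u)\in U$ define

$$A_\lambda(x):=\begin{cases}\mathbf 1[x_{jl}=u]&\text{if }l\le2,\\ \mathbf 1[x_{j3}\ge u]&\text{if }l=3.\end{cases}$$

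Then $\sum_\lambda A_\lambda(x)=2p+\sigma(x)$.

The nodes are *candidates* and *clients*. The candidates form $p$ *groups* $V_1,\dots,V_p$, each a copy of $[N]^2$. For $j\le h$, the groups $V_j$ and $V_{j+h}$ are *partners*.

A *test* in group $j$ is a triple $(j,K,u)$ with $K\subseteq V_j$ and $u\in[N]$. A configuration *passes* it if $(x_{j1},x_{j2})\in K$ and $x_{j3}\ge u$. Each $A_\lambda$ is the indicator of passing a test $(j,K_\lambda,u_\lambda)$, where $u_\lambda=1$ if $l\le2$, and $K_\lambda=V_j$ if $l=3$.

Each client $i$ carries at most two tests, in different groups. Let $E_i(x)=1$ if $x$ passes one of them, and $E_i(x)=0$ otherwise. The clients are the following.

- For each $\lambda$, one client carries the test of $\lambda$. Here $E_i=A_\lambda$.
- For each pair $\{\lambda,\mu\}$ in different groups, one client carries both tests. Here $E_i=A_\lambda+A_\mu-A_\lambda A_\mu$.
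- For each pair $\{\lambda,\mu\}$ in the same group $j$ in which some member, say $\lambda$, has $l\le2$, one client carries the test $(j,K_\mu\setminus K_\lambda,u_\mu)$. Here $E_i=A_\mu-A_\lambda A_\mu$.

So far there are at most $pN^2+3pN(3pN+1)/2\le6p^2N^2\le n$ nodes. We add clients without tests until there are exactly $n$.

**Proposition 4.2** *Let $c$ be an integer. There are numbers $b\ge0$, $a_S$ and $w_{Si}\ge0$ such that, for all $S\subseteq U$ and all configurations $x$,*

$$(|S\cap x|-1)^2+(\sigma(x)-c)^2=a_S+b\,\sigma(x)-\sum_iw_{Si}E_i(x).\tag{8}$$

**Proof:** For $\lambda=(j,l,u)$ put $\theta_\lambda:=\mathbf 1[\lambda\in S]$ if $l\le2$, and $\theta_\lambda:=\mathbf 1[\lambda\in S]-\mathbf 1[(j,3,u-1)\in S]$ if $l=3$. Then $|\theta_\lambda|\le1$ and $|S\cap x|=\sum_\lambda\theta_\lambda A_\lambda$. The left-hand side of (8) equals

$$\Big(\sum_\lambda\theta_\lambda A_\lambda-1\Big)^2+\Big(\sum_\lambda A_\lambda-2p-c\Big)^2.$$

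Expand this using $A_\lambda^2=A_\lambda$. For $\lambda\ne\mu$, the product $A_\lambda A_\mu$ has coefficient $2(\theta_\lambda\theta_\mu+1)\ge0$. If both factors are in one group and have $l=3$, the product equals one of them. Otherwise it equals a linear function of $A_\lambda,A_\mu$ minus some $E_i$. We obtain

$$\text{const}+\sum_\lambda b_{S\lambda}A_\lambda-\sum_iw'_{Si}E_i\qquad\text{with }w'_{Si}\ge0.$$

Choose $b\ge0$ with $b\ge b_{S\lambda}$ for all $S$ and $\lambda$. Then

$$\sum_\lambda b_{S\lambda}A_\lambda=b\,(2p+\sigma)-\sum_\lambda(b-b_{S\lambda})A_\lambda.$$

Since each $A_\lambda$ is one of the $E_i$, this gives (8). $\square$

The numbers in (8) do not depend on distances, which we choose only now.

**Proposition 4.3** *Let $\alpha\in(0,1]$ and $0<\varepsilon\le1/3$. There are numbers $\Lambda,\Delta>0$ and a metric with the following properties.*

1. *If client $i$ carries the test $(j,K,u)$, then $|d_{ik}-\Lambda-u|\le\varepsilon$ for all $k\in V_j$.*
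2. *Each client $i$ has a reserve group $V_j$, in which it carries no test, with $d_{ik}\le\Lambda+1$ for all $k\in V_j$. Candidates in the same group have distance at most $\Lambda$.*
3. *Candidates $k,m$ in partner groups satisfy $|d_{km}-\Delta|\le\varepsilon$. All other pairs of candidates, including $k=m$, satisfy $\alpha d_{km}\le\alpha\Delta-2N$.*

*For $p\ge8$, the metric can be realized by distinct points of the Euclidean plane.*

**Proof:**

*General metrics:* Take $\Lambda:=2N/\alpha$ and $\Delta:=2\Lambda$. Use the distance $\Lambda+u$ in property 1, the distance $\Delta$ between partner groups, and the distance $\Lambda$ for all other pairs of distinct nodes. All these values lie in $[\Lambda,2\Lambda]$, so they form a metric. The three properties are immediate.

*Euclidean plane:* Let $\delta:=\pi/(8h)$. Choose unit vectors $v_j$ with polar angle $j\pi/h$ for $j\le h$, and $j\pi/h+\delta$ for $h<j\le2h$. If $p$ is odd, give $v_p$ the polar angle $\pi/(2h)$. Partners enclose the angle $\pi-\delta$, and all other pairs enclose an angle in $[3\delta,\pi-3\delta]$. In particular, any two of the vectors are linearly independent.

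A closed arc of length $\pi-\delta$ contains at least $h-1$ multiples of $\pi/h$. Hence every closed half-plane bounded by a line through the origin contains at least $h-1\ge3$ of the vectors.

Place the group $V_j$ at $-\Lambda v_j$. Place client $i$ at a point $g_i$, independent of $\Lambda$, with $\langle g_i,v_j\rangle=u$ for each of its tests $(j,K,u)$. As $\Lambda\to\infty$,

$$\|g_i+\Lambda v_j\|=\Lambda+\langle g_i,v_j\rangle+o(1).$$

This gives property 1. At least three groups have $\langle g_i,v_j\rangle\le0$, so one of them can serve as the reserve group of $i$. Partner groups have distance $\Delta:=2\Lambda\cos(\delta/2)$, and other pairs of candidates have distance at most $2\Lambda\cos(3\delta/2)$. For large $\Lambda$, all required inequalities therefore hold strictly. A small perturbation makes the points distinct. $\square$

Let $i_j$ be the client of $\lambda=(j,3,1)$, whose test is $(j,V_j,1)$. By (3), the equations

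$$\sum_{k\in V_j}X_{i_jk}=1\qquad(j\in[p])\tag{9}$$

define a face of each of our four polyhedra. For a client $i$, let $Y_i(X)$ be the sum of $X_{ik}$ over all tests $(j,K,u)$ of $i$ and all $k\in K$. Put

$$\beta:=2\Lambda+\alpha\Delta+N+1+3\varepsilon.$$

For each polyhedron we choose an affine function $R$ of its variables, and a family $\mathcal F$ of configurations on which $\sigma$ has a constant value $c$.

**(a)** For $\mathcal U$, let $R:=pN$. The family is given by $x_{j3}=N$ for all $j$. Thus $c=pN$ and $|\mathcal F|=N^{2p}$.

**(b)** For $\mathcal Z$, let $R:=h(z-2\Lambda-\alpha\Delta+3\varepsilon)+(p-2h)N$. For $\mathcal C(\beta)$, replace $z$ by $\beta$. The family is given by $x_{j3}+x_{j+h,3}=N+1$ for $j\le h$, and $x_{p3}=N$ if $p$ is odd. Thus $c=h(N+1)+(p-2h)N$ and $|\mathcal F|=N^{2p+h}$.

**(c)** For $\operatorname{conv}(\mathcal X)$, let $R:=\sum_{k\in V}r_k-p\Lambda+p\varepsilon$. Let $c$ be a most frequent value of $\sigma$, and $\mathcal F:=\sigma^{-1}(c)$. Thus $|\mathcal F|\ge N^{3p-1}/p$.

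**Theorem 4.4 (Disjointness inequalities)** *In each of the cases (a)–(c) and for each $S\subseteq U$, the inequality*

$$a_S+b\,R-\sum_iw_{Si}Y_i(X)\ge0\tag{10}$$

*is valid on the face (9). For each $x\in\mathcal F$ there is a point of this face, independent of $S$, at which the left-hand side equals $(|S\cap x|-1)^2+\eta$. Here $\eta\in[0,3pb\varepsilon]$ depends on neither $S$ nor $x$.*

**Remark 4.5** Inequality (10) weighs a reward for serving clients against a charge $bR$ for the radii needed to reach them. In case (c) the radii are charged directly, and only their sum has to be fixed. In case (b) they can be charged only through $z$, which takes one equation for each pair of partners. This is the source of the two different exponents.

**Proof:**

*Validity:* Each of the faces is the convex hull of the projections of the points $(X,r,z)\in\mathcal X$ that satisfy (9), with $z=\beta$ in the case of $\mathcal C(\beta)$. Take such a point. By (4), (5) and (9), it has exactly one hub $k_j$ in each group and no other hub. Define a configuration by

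$$(x_{j1},x_{j2}):=k_j,\qquad x_{j3}:=\min\{N,\lfloor r_{k_j}-\Lambda+\varepsilon\rfloor\}.$$

Since $i_j$ is allocated to $k_j$, property 1 ensures $x_{j3}\ge1$.

We have $Y_i(X)\in\{0,1\}$. If $Y_i(X)=1$, then $i$ is allocated to $k_j\in K$ for one of its tests $(j,K,u)$. Hence $r_{k_j}\ge\Lambda+u-\varepsilon$, and $x$ passes this test. This shows $Y_i(X)\le E_i(x)$.

Moreover, $\sigma(x)\le R$. In cases (a) and (c) this follows from the definition of $x_{j3}$. In case (b), constraint (1) and property 3 give

$$x_{j3}+x_{j+h,3}\le r_{k_j}+r_{k_{j+h}}-2\Lambda+2\varepsilon\le z-2\Lambda-\alpha\Delta+3\varepsilon\qquad(j\le h),$$

and an unpaired group contributes at most $N$.

The left-hand side of (10) is therefore at least the right-hand side of (8), which is nonnegative.

*Construction of the points:* Let $x\in\mathcal F$. Open the hubs $k_j:=(x_{j1},x_{j2})\in V_j$ with radii $r_{k_j}:=\Lambda+x_{j3}+\varepsilon$, and give all other nodes radius zero. Allocate the spokes as follows.

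- A candidate goes to the hub of its group.
- A client with $E_i(x)=1$ goes to the hub of a group in which $x$ passes its test.
- Any other client goes to the hub of its reserve group.

Then (9) holds, and $Y_i(X)=E_i(x)$ for every client. The lower bounds in (2) follow from properties 1 and 2. The upper bounds follow from $M\ge2\max_{i,k}d_{ik}\ge2(\Lambda+N-\varepsilon)\ge\Lambda+N+\varepsilon$.

In cases (a) and (c), choose $z$ large enough to satisfy (1). In case (b), choose $z=\beta$. For hubs in partner groups, the right-hand side of (1) is at most

$$2\Lambda+N+1+2\varepsilon+\alpha(\Delta+\varepsilon)\le\beta.$$

For all other pairs of hubs it is at most $2\Lambda+2N+2\varepsilon+\alpha\Delta-2N\le\beta$. By proposition 2.4, the point is feasible.

Since $\sigma(x)=c$, identity (8) shows that the left-hand side of (10) equals $(|S\cap x|-1)^2+b(R-c)$. The value of $R-c$ is $0$, $6h\varepsilon$ and $2p\varepsilon$ in cases (a), (b) and (c), respectively. $\square$

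**Proof of theorem 2.2(ii):** The family $\mathcal F$, the number $b$, and the number $\eta_0$ of lemma 4.1 are fixed before the distances. Choose $\varepsilon\in(0,1/3]$ with $3pb\varepsilon\le\eta_0$, and take a metric from proposition 4.3. Apply lemma 2.5(ii) to the inequalities and points of theorem 4.4. Lemma 4.1 with $\kappa=3p$ shows that the face (9), and hence the polyhedron, has extension complexity $\Omega(|\mathcal F|/\log^{3p}n)$. Since $N=\Theta(\sqrt n)$, the sizes of $\mathcal F$ in (a)–(c) give the exponents $p$, $p+h/2$ and $p+(p-1)/2$. $\square$

## 5 Consequences

As before, $p\ge4$ is fixed.

### The known facets

Let $\mathcal Q$ be defined by (1), (2), the condition $X\in\mathcal U$, and all increasing-distances inequalities of Jütte, Gavriliouk, and Hamacher 2007. It satisfies every inequality valid for pUFL, including their spoke-concentration and focus-element inequalities. The next statement shows that, in the worst case, almost all of the extension complexity of $\operatorname{conv}(\mathcal X)$ comes from other inequalities.

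**Corollary 5.1** *On the instances of theorem 2.2(ii) for $\operatorname{conv}(\mathcal X)$, every polyhedron $\mathcal Q'$ with $\mathcal Q\cap\mathcal Q'=\operatorname{conv}(\mathcal X)$ satisfies $\operatorname{xc}(\mathcal Q')\ge(1-o(1))\operatorname{xc}(\operatorname{conv}(\mathcal X))$.*

**Proof:** An increasing-distances inequality is specified by a node and a sequence of at most $p$ further nodes. Together with the bound for $\mathcal U$, this gives $\operatorname{xc}(\mathcal Q)=O(n^{p+1})$. Extension complexity is subadditive under intersection, and $p+(p-1)/2>p+1$. $\square$

### Rectilinear distances and free travel between hubs

The exponent $5p/4$ depends both on the geometry and on the assumption $\alpha>0$.

**Proposition 5.2** *If the nodes are points of the plane with rectilinear distances, or if $\alpha=0$, then $\operatorname{xc}(\mathcal C(\beta))=O(n^{p+1}\log n)$ and $\operatorname{xc}(\mathcal Z)=O(n^{p+3}\log n)$.*

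**Proof:** By the proof of theorem 2.2(i), it suffices to show that the frames of proposition 3.2(ii) have order at most two. We use the standard exchange argument for tight spans.

Let $km$ and $k'm'$ be edges of the tight graph, and suppose that

$$\alpha(d_{km'}+d_{k'm})\ge\alpha(d_{km}+d_{k'm'}).\tag{11}$$

Then the right-hand sides of (1) for $km'$ and $k'm$ add up to at least $2z$. Both constraints are therefore tight, and the two edges lie in one component. Recall that every component has an edge. For $\alpha=0$, condition (11) always holds, so there is only one component.

For rectilinear distances, $d_{km}=\max_{s=1,2}|\varphi_s(k)-\varphi_s(m)|$, where $\varphi_1$ and $\varphi_2$ are the sum and the difference of the two coordinates. Give each edge an orientation and an index $s$ such that $d_{km}=\varphi_s(k)-\varphi_s(m)$. Two edges with the same index satisfy (11). So there are at most two components. $\square$

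Cases (a) and (c) of theorem 4.4 do not use property 3. With the metrics constructed for $\alpha=1$, the lower bound for $\operatorname{conv}(\mathcal X)$ thus holds for $\alpha=0$ as well. In that case the radius variables alone raise the worst-case exponent from at most $p+3$ to at least $(3p-1)/2$.

### Solving the problem

**Proposition 5.3** *USApHCP can be solved with $O(n^{p+h/2}\log^2n)$ arithmetic operations and comparisons.*

**Proof:** The optimal value is one of the $O(n^4)$ numbers $d_{ik}+\alpha d_{km}+d_{mj}$, all of which are at most $M$. Sort them and perform a binary search. By proposition 3.2(ii), a value $\beta$ is feasible if and only if one of $O(n^p)$ frames $(H,\beta,G)$ of order at most $h$ is nonempty.

A frame is nonempty if and only if the forbidden boxes in the proof of proposition 3.5 do not cover its grid. These $O(n)$ boxes can be listed in $O(n\log n)$ steps. If grid points are represented by unit cubes, it remains to compute the volume of a union of boxes in dimension $h$. This takes $O(n^{h/2})$ steps for $h\ge3$ and $O(n\log n)$ steps for $h=2$ (Chan 2013).

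For the optimal value, repeated halving of one uncovered grid locates an uncovered point. Allocating each spoke to a hub whose radius reaches it gives an optimal solution. $\square$

## References

Alon, N., and R. B. Boppana. 1987. "The monotone circuit complexity of Boolean functions." *Combinatorica* 7:1–22.

Balas, E. 1998. "Disjunctive programming: properties of the convex hull of feasible points." *Discrete Applied Mathematics* 89:3–44.

Campbell, A. M., T. J. Lowe, and L. Zhang. 2007. "The p-hub center allocation problem." *European Journal of Operational Research* 176:819–835.

Campbell, J. F. 1994. "Integer programming formulations of discrete hub location problems." *European Journal of Operational Research* 72:387–405.

Chan, T. M. 2010. "A (slightly) faster algorithm for Klee's measure problem." *Computational Geometry* 43:243–250.

———. 2013. "Klee's measure problem made easy." In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, 410–419.

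Dress, A. W. M. 1984. "Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups." *Advances in Mathematics* 53:321–402.

Erdős, P., and R. Rado. 1960. "Intersection theorems for systems of sets." *Journal of the London Mathematical Society* 35:85–90.

Ernst, A. T., H. W. Hamacher, H. Jiang, M. Krishnamoorthy, and G. Woeginger. 2009. "Uncapacitated single and multiple allocation p-hub center problems." *Computers & Operations Research* 36:2230–2241.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. 2015. "Exponential lower bounds for polytopes in combinatorial optimization." *Journal of the ACM* 62 (2): article 17.

Gajarský, J., P. Hliněný, and H. R. Tiwary. 2018. "Parameterized extension complexity of independent set and related problems." *Discrete Applied Mathematics* 248:56–67. arXiv:1511.08841.

Hamacher, H. W., and T. Meyer. 2006. "Hub cover and hub center problems." Report in Wirtschaftsmathematik 98, Technische Universität Kaiserslautern.

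Jütte, S., E. O. Gavriliouk, and H. W. Hamacher. 2007. "Polyhedral analysis of uncapacitated single allocation p-hub center problems." Technical Report, Technische Universität Kaiserslautern.

Kara, B. Y., and B. C. Tansel. 2000. "On the single-assignment p-hub center problem." *European Journal of Operational Research* 125:648–655.

Lee, J. R., P. Raghavendra, and D. Steurer. 2015. "Lower bounds on the size of semidefinite programming relaxations." In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567–576. Full version arXiv:1411.6317.

Razborov, A. A. 1985. "Lower bounds on the monotone complexity of some Boolean functions." *Soviet Mathematics Doklady* 31:354–357.

Yannakakis, M. 1991. "Expressing combinatorial optimization problems by linear programs." *Journal of Computer and System Sciences* 43:441–466.
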